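# Stopping Is Easier than Steering: A Polynomial-Time Approximation Scheme for Mean Field Optimal Stopping with Common Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In mean field optimal stopping (MFOS), a large population of cooperating agents chooses when to stop in order to minimize a cost of its distribution. Under common noise this distribution is random. Dynamic programming then takes time exponential in the number of states $d$, and scenario trees take time exponential in the horizon $T$. We prove that both exponentials can be avoided. For every fixed $\varepsilon>0$, we give a decentralized stopping rule that runs in time polynomial in $d$ and $T$ and minimizes, up to $\varepsilon$, the expected total variation or Wasserstein distance to a target distribution. The individual dynamics only need to be simulated, and they are arbitrary provided they do not depend on the population. The method covers a broad class of nonsmooth convex costs on general state spaces, and every convex Lipschitz terminal cost in quasi-polynomial time. The result is specific to stopping: if stopped agents may start again, the same problem is PSPACE-hard at constant accuracy.

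## 1 Introduction

Optimal stopping asks when to take a single irreversible action under uncertainty. In multi-agent optimal stopping (MAOS), each of many agents takes such an action and all share one cost. Mean field optimal stopping (MFOS) is the limit of MAOS for a large population.

Magnino, Zhu and Laurière (2025) began the computational study of MFOS. They recast it as a mean field control (MFC) problem and trained neural networks to solve it. In their largest experiment, drones diffuse on a grid with a randomly placed obstacle and must stop so as to form a prescribed shape. The obstacle is a *common noise*, so the fleet's distribution is random and the stopping rule has to react to it. Their networks perform well, but come with no guarantee on optimality or running time.

**Can any algorithm solve such problems on large state spaces and long horizons?** We show that one can, and that the reason is the irreversibility of stopping.

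> **Contributions.**
>
> *Computationally*: we give a polynomial-time approximation scheme for a broad class of convex MFOS problems with common noise (Thm. 3.2, Alg. 1). It includes target matching in total variation and Wasserstein distance (Cor. 3.3). The resulting rule is also nearly optimal for MAOS, against all centralized strategies.
>
> *Theoretically*: we show that, unless PSPACE = BPP, no such scheme exists for MFC, and the dependence on $1/\varepsilon$ cannot be made polynomial for MFOS (Thm. 4.1).

We know of no earlier algorithm for MFOS with common noise that is provably near-optimal and polynomial in both the number of states and the horizon.

**Related works.** Talbi, Touzi and Zhang (2023, 2024) developed dynamic programming and limit theory for MFOS. He (2023) treated common noise, and Cardaliaguet, Jackson and Souganidis (2026) combined stopping with control. Dayanıklı, Laurière and Zhang (2023) studied deep learning for MFC with common noise. These works do not bound running times.

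The closest result is the approximation scheme of Chen and Goldberg (2018) for single-agent stopping, where the cost is linear in the law. For convex multistage programs and online packing, Zhang and Jaillet (2025) and Cetin, Chen and Goldberg (2025) evaluate a gradient method on demand along the observed scenario. We borrow this mode of evaluation. Their polynomial bounds allow a total error $\varepsilon T$, whereas our entire cost is of order one. The schemes of Swamy and Shmoys (2012) need a fixed number of stages.

Our algorithm also draws on the Frank–Wolfe method (1956), martingale duality (Rogers, 2002; Haugh and Kogan, 2004), and auction algorithms (Bertsekas, 1988; Assadi, Liu and Tarjan, 2021). The new step is Lemma A.2. It builds dual martingales that remain valid while other agents change the rewards, and this replaces smoothness of the cost. The lower bounds use standard interactive proofs, credited in Appx. C.

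## 2 Model

### 2.1 Finite-agent model and challenges

**Dynamics.** Let $\mathcal X$ be a Polish space and $T\ge1$. Until she stops, agent $i\in\{1,\dots,N\}$ follows
$$X^i_0\sim\mu_0,\qquad X^i_{n+1}=F(n,X^i_n,\xi^i_{n+1},\xi^0_{n+1}).\tag{1}$$
All initial states and noises are independent, the agents are identically distributed, and $\xi^0=(\xi^0_n)_n$ is the common noise. Path dependence and correlated environments are included, since the state can store the past.

We let $X^i$ denote the path that never stops. An agent who stops at time $n$ stays at $X_n^i$ and leaves the *record* $Y^i_n=(n,X^i_0,\dots,X^i_n)$.

**Objective function.** Let $G(m,\xi^0)$ be a bounded measurable cost, defined for nonnegative measures $m$ on records with total mass $|m|\le2$. We usually omit the argument $\xi^0$. The MAOS value is
$$V^N=\inf_{\tau^1,\dots,\tau^N}\mathbb E\,G\Big(\frac1N\sum_{i=1}^N\delta_{Y^i_{\tau^i}}\Big).$$
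The $\tau^i\le T$ are randomized stopping times of the joint filtration, so the planner sees every agent.

**Motivating example.** Write $\mu_n[m]$ for the image of $m$ under $(t,x_0,\dots,x_t)\mapsto x_{n\wedge t}$. Forming a shape $\rho$ on $d$ cells corresponds to $G(m)=\frac12\|\mu_T[m]-\rho\|_1$. The squared Euclidean distance used by Magnino et al. is also covered. Total variation is the more demanding criterion at fixed accuracy, since any two well-spread distributions are at squared Euclidean distance $O(1/d)$.

> **Challenges.** The value of stopping now depends on where the other agents will stop later. Each iteration of a gradient method therefore adds a level of nested simulation, which multiplies the running time by a polynomial factor. We need a number of levels that is independent of $d$ and $T$, although the cost is not smooth.

### 2.2 Mean-field model

A representative agent follows (1). A *stopping rule* is a stopping time $\tau\le T$ of the filtration generated by her initial state, her own noise, the common noise and an independent private seed. Set
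$$J(\tau)=\mathbb E\,G\big(\mathcal L(Y_\tau\mid\xi^0)\big),\qquad V=\inf_\tau J(\tau).$$
This class contains the population-dependent rules of Magnino et al., because the current distribution is a function of the past common noise.

Let $J^N(\tau)$ be the expected cost when $N$ agents use $\tau$ with independent seeds. Define the sampling error
$$r_N=\sup_\tau\big(J^N(\tau)-J(\tau)\big).$$
Then $V^N\le V+r_N$. Section 6 bounds $r_N$ in examples.

## 3 Approximate optimality in polynomial time

**Assumption 3.1.** There is $L>0$ such that the following hold for every value of $\xi^0$ and all nonnegative measures $m,a,b$ with $|m+a+b|\le2$.

- **(A1)** $G$ is convex, meaning a supremum of maps $m\mapsto c+\int\varphi\,dm$ with $\varphi$ bounded and measurable.
- **(A2)** $|G(m+a)-G(m)|\le L|a|$.
- **(A3)** $G(m+a+b)-G(m+a)-G(m+b)+G(m)\ge-L|a||b|$.

For finite $\mathcal X$ and under (A2), condition (A1) is ordinary convexity. Condition (A3) is one-sided. It limits how fast additional agents can lower a marginal cost, but allows them to raise it arbitrarily fast, as happens when a site fills up.

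We count one unit of time for an arithmetic operation, a random draw, an evaluation of $F$, or an evaluation of $G$ at a finitely supported measure.

> **Theorem 3.2 (Approximation scheme).** Assume (A1) and (A2). Let $N\ge1$ and $\varepsilon\in\{\frac12,\frac13,\dots\}$. In each of the following cases, an explicit randomized program executes a stopping rule $\hat\tau$ with
> $$J(\hat\tau)\le V^N+36L\varepsilon\le V+r_N+36L\varepsilon.$$
>
> (i) If (A3) holds, the running time is $(NT/\varepsilon)^{O(\varepsilon^{-4}\log(1/\varepsilon))}$. The memory and the number of random draws are polynomial in $N$, $T$ and $1/\varepsilon$.
>
> (ii) Without (A3), suppose an oracle returns subgradients, bounded by $L$, of $G$ restricted to measures on a given finite set. Then the running time is $(NT/\varepsilon)^{\mathrm{poly}(\log T,\,1/\varepsilon)}$.
>
> The implied constants are absolute. Moreover, $V\le V^{N'}$ for every $N'\ge1$.

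The proofs are in Appx. A and B. The state space enters the bound only through $r_N$.

> **Corollary 3.3 (Target matching).** Let $|\mathcal X|=d$. Let the cost be the total variation distance, or an optimal transport cost with ground cost in $[0,1]$, between the terminal distribution and a target. The target may depend on the common noise. For $0<\varepsilon\le\frac12$, a rule with $J(\hat\tau)\le V+\varepsilon$ can be executed in time
> $$(dT/\varepsilon)^{O(\varepsilon^{-4}\log(1/\varepsilon))}.$$
> For every number of agents $N'$, it satisfies $J^{N'}(\hat\tau)\le V^{N'}+\varepsilon+\sqrt{d/N'}$.

Indeed, Section 6 gives $L=1$ and $r_N\le\sqrt{d/N}$. Apply Theorem 3.2(i) with $N=\lceil4d/\varepsilon^2\rceil$ and accuracy parameter $1/\lceil72/\varepsilon\rceil$.

## 4 Stopping versus control

Since MFOS is a special case of MFC, one might expect Corollary 3.3 to follow from a general result on convex control. To test this, consider the *pausing problem*. At each step, an agent either stays where she is or moves according to (1), and she may move again after a pause. Her information is unchanged.

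An *explicit instance* lists a finite state space, independent common noises that are uniform on finite sets, and a rational transition matrix for each time and noise value. It also gives rational distributions $\mu_0$ and $\rho$. The cost is the expected total variation distance between the terminal distribution and $\rho$.

> **Theorem 4.1.** For explicit instances, it is PSPACE-hard to distinguish:
>
> (a) value $0$ from value at least $1/5$, in the pausing problem;
>
> (b) value $0$ from value at least $1/k$, in the stopping problem, where $k$ is given in unary.

The proof is in Appx. C. The cost of a polynomial-time policy can be estimated by simulation. Hence, unless PSPACE = BPP, Corollary 3.3 fails for control, and its running time cannot be made polynomial in $1/\varepsilon$.

## 5 Algorithm

The representative agent simulates a team of $N$ agents. A *scenario* is $\omega=(\omega_0,\dots,\omega_T)$, where $\omega_0=(X^i_0)_i$ and $\omega_n=(\xi_n^0,\xi^1_n,\dots,\xi^N_n)$. Write
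$$\omega\oplus_n\omega'=(\omega_0,\dots,\omega_n,\omega'_{n+1},\dots,\omega'_T).$$
Let $\mathcal F_n$ be generated by $\omega_0,\dots,\omega_n$ and all auxiliary random draws, which are independent of $\omega$.

A *plan* is a random array $s=(s_{i,n})\ge0$ such that $s_{i,n}$ is $\mathcal F_n$-measurable and $\sum_ns_{i,n}=1/N$ for each $i$. Let $e_{i,n}$ be the unit arrays and $|s|=\sum s_{i,n}$. A plan is *pure* if it equals $\frac1N\sum_ie_{i,\tau^i}$ for stopping times $\tau^i$. The cost of an array is
$$f(s)=G\Big(\sum_{i,n}s_{i,n}\delta_{Y^i_n}\Big).$$
For each scenario, $f$ inherits (A1)–(A3) from $G$. Fix the parameters
$$\gamma=\varepsilon^2,\quad q=1-\gamma,\quad I=\varepsilon^{-2},\quad K=\lceil\varepsilon^{-2}\log_2(1/\varepsilon)\rceil,\quad M=(T+1)\varepsilon^{-6},\quad w=\frac{\gamma}{IN}.$$
We convert the cost into a reward and average it over nearby scales:
$$h(s)=\frac{f(0)-f(s)+3L|s|-\frac L2|s|^2}{4L},\qquad H(s)=\varepsilon\sum_{j=1}^{1/\varepsilon}h(q^js).\tag{2}$$

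**Algorithm 1 (Shrink and refill).** The variables $s,\lambda_i,R,\hat\Delta$ are functions of the scenario.

1. For each index $(k,r,n,i)$ below, draw an independent batch of $M$ scenarios. The batches are drawn once and shared by all recursive calls.
2. Set $s\leftarrow\frac1N\sum_ie_{i,0}$.
3. For each *cycle* $k=1,\dots,K$:
   - Set $s\leftarrow qs$, and $\lambda_i\leftarrow1$ for all $i$.
   - For each *round* $r=1,\dots,I$, make all agents active. For $n=0,\dots,T$, and for each active agent $i$ in turn:
     - (a) Set $R\leftarrow\big(H(s+we_{i,n})-H(s)\big)/w$.
     - (b) Let $\hat\Delta(\omega)$ be the average of $(R-\lambda_i)(\omega\oplus_n\omega')$ over $\omega'$ in batch $(k,r,n,i)$.
     - (c) If $\hat\Delta\ge-\varepsilon$, the agent *accepts*. If $\hat\Delta<-\varepsilon$ and $n=T$, she *fails*, and $\lambda_i\leftarrow\lambda_i-\varepsilon$.
     - (d) If she accepts or fails, set $s\leftarrow s+we_{i,n}$ and make her inactive.
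4. Return $s$.

Each cycle removes a fraction $\gamma$ of the plan and replaces it. The variable $\lambda_i$ is the reward that agent $i$ aspires to. She accepts the first offer that comes within $\varepsilon$ of it in estimated conditional expectation, and she lowers it when no offer does.

Both $R$ and $\lambda_i$ depend on the future. However, $\hat\Delta$ depends on $\omega$ only through $\omega_0,\dots,\omega_n$. Thus every decision at time $n$ is $\mathcal F_n$-measurable. Since $q/N+Iw=1/N$, the output is a plan.

**From a plan to a stopping rule.** The representative agent privately draws the batches, a uniform index $\iota\in\{1,\dots,N\}$ and a uniform $U\in(0,1)$. She takes position $\iota$ in the team and simulates the other members using the observed common noise. She stops at
$$\hat\tau=\min\Big\{n:\ N\sum_{t\le n}s_{\iota,t}\ge U\Big\}.\tag{3}$$
At time $n$ she can compute this sum by completing the scenario with any simulated future. No communication is needed.

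## 6 Examples

Assumption 3.1 is preserved by convex combinations. The costs below can therefore be mixed, or averaged over $n$ to form running costs. All their data may depend on $\xi^0$.

**Example 1: Individual costs.** If $G(m)=\int c\,dm$ with $|c|\le1$, then $L=1$ and $r_N=0$. This is classical optimal stopping.

**Example 2: Local congestion and target matching.** Let $|\mathcal X|=d$ and $G(m)=\sum_xg_x(\mu_n[m](x))$, where each $g_x$ is convex and $L$-Lipschitz on $[0,2]$. Conditions (A1) and (A2) are immediate, and convexity of $g_x$ makes the left side of (A3) nonnegative.

Agents who use the same rule are i.i.d. given $\xi^0$. If their conditional law at time $n$ is $\mu$, their empirical distribution is at expected $\ell^1$ distance at most $\sum_x\sqrt{\mu(x)/N}\le\sqrt{d/N}$ from $\mu$. Hence $r_N\le L\sqrt{d/N}$. The same bound holds for any cost that is $L$-Lipschitz in $\mu_n[m]$ for the $\ell^1$ norm.

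This example includes total variation ($L=1$) and the drone cost of Magnino et al. ($L=4$). It also applies to a continuous space divided into $d$ cells.

**Example 3: Optimal transport.** Let $|\mathcal X|=d$, $0\le c(x,y)\le1$, and
$$\Pi(\mu)=\max\Big\{\sum_{x,y}(1-c(x,y))\pi_{xy}:\ \pi\ge0,\ \sum_y\pi_{xy}\le\mu(x),\ \sum_x\pi_{xy}\le\rho(y)\Big\}.$$
For probability measures, $G(m)=|m|-\Pi(\mu_n[m])$ is the transport cost to $\rho$, because any feasible $\pi$ can be completed to a coupling. The function $\Pi$ is concave and $0\le\Pi(\mu+a)-\Pi(\mu)\le|a|$. This gives (A1), (A2) with $L=1$, and $r_N\le\sqrt{d/N}$.

Condition (A3) is the substitutes property of Shapley (1962). By duality, $\Pi(\mu)$ is the minimum of $\langle u,\mu\rangle+\langle v,\rho\rangle$ over $u,v\ge0$ with $u_x+v_y\ge1-c(x,y)$. Let $(u,v)$ and $(u',v')$ be optimal for $\mu+a$ and $\mu+b$. Using the feasible pairs $(u\wedge u',v\vee v')$ for $\mu+a+b$ and $(u\vee u',v\wedge v')$ for $\mu$ gives
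$$\Pi(\mu+a+b)+\Pi(\mu)\le\Pi(\mu+a)+\Pi(\mu+b).$$

**Example 4: Kernel interactions.** Let $G(m)=\iint\kappa\,dm\,dm$, where $\kappa$ is positive semidefinite and $|\kappa|\le1$. Expanding the quadratic form gives Assumption 3.1 with $L=4$, and $r_N\le1/N$. The number of operations is then independent of the state space.

## 7 Conclusion

At any fixed accuracy, a population can be shaped optimally by stopping, under common noise, in time polynomial in the number of states and the horizon. Allowing agents to restart makes the problem PSPACE-hard. The reduction of MFOS to MFC thus hides a real difference in computational difficulty.

**Limitations and future work.** The exponent is large, and we make no claim of practical speed. We do not cover population-dependent transitions or nonconvex costs, and a general cost $\Phi(X_\tau,\mu_\tau)$ need not be convex. Our rule observes the common noise and is not a feedback of the current distribution. It remains open whether polynomial time is possible without (A3).

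## A Proof of Theorem 3.2(i)

In the next three statements, $f$ is any bounded measurable function of the array and the scenario that satisfies (A1)–(A3). It may also depend on auxiliary draws that are independent of the batches of Algorithm 1.

**Lemma A.1 (The reward).** For each scenario, $H$ is concave, $H(0)=0$, and
$$0\le H(s+b+a)-H(s+b)\le H(s+a)-H(s)\le|a|\tag{4}$$
for nonnegative arrays with $|s+a+b|\le2$. If $|s|=1$, then
$$0\le h(s)-H(s)\le\varepsilon,\qquad H(s/q)-H(s)\ge H(s)-H(qs)-\varepsilon\gamma.\tag{5}$$

*Proof.* By (A1), $h$ is concave. We have
$$4L\big(h(s+a)-h(s)\big)=f(s)-f(s+a)+3L|a|-L|a|\big(|s|+\tfrac12|a|\big),$$
which lies in $[0,4L|a|]$ by (A2). The mixed second difference of $\frac L2|s|^2$ in the directions $a,b$ is $L|a||b|$. By (A3), that of $h$ is therefore nonpositive. So $h$ satisfies (4), and both properties pass to $H$.

For $|s|=1$ and $j\le1/\varepsilon$, we have $0\le h(s)-h(q^js)\le1-q^j\le\gamma/\varepsilon=\varepsilon$. This is the first part of (5). For the second, the sums in (2) telescope:
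$$H(s/q)-2H(s)+H(qs)=\varepsilon\big[h(s)-h(qs)\big]-\varepsilon\big[h(q^{1/\varepsilon}s)-h(q^{1+1/\varepsilon}s)\big]\ge-\varepsilon\gamma.\qquad\square$$

**Lemma A.2 (One cycle).** Let $s$ be the plan before a cycle and $s'$ the plan after it. For every pure plan $s^*$,
$$\mathbb E\big[H(s')-H(qs)\big]\ge\mathbb E\big[H(s'+\gamma s^*)-H(s')\big]-5\gamma\varepsilon.$$

*Proof.* Write $s^*=\frac1N\sum_ie_{i,\tau^i}$ and fix an agent $i$. Let $\lambda^r$ be her aspiration at the start of round $r$. Let $\sigma^r$ be the stopping time at which she accepts or fails in that round, and $E^r$ the event that she fails. Thus
$$\lambda^1=1,\qquad\lambda^{r+1}=\lambda^r-\varepsilon\mathbf 1_{E^r}.$$
Define $R^r_n$ and $\hat\Delta^r_n$ by steps (a) and (b), even when she is inactive. Put $R^{I+1}_n=(H(s'+we_{i,n})-H(s'))/w$. The array only grows during the rounds, so (4) gives
$$1\ge R^1_n\ge R^2_n\ge\dots\ge R^{I+1}_n\ge0.\tag{6}$$
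Let $\Delta^r_n=\mathbb E[R^r_n-\lambda^r\mid\mathcal F_n]$. For every stopping time $\tau$, summing over the events $\{\tau=n\}\in\mathcal F_n$ gives
$$\mathbb ER^r_\tau=\mathbb E\lambda^r+\mathbb E\Delta^r_\tau.\tag{7}$$

*Step 1: estimation error.* The function $R^r_n-\lambda^r$ takes values in $[-1,1/\varepsilon]$ and is determined by draws other than the current batch. The coordinates of $\omega$ are independent. Hence, given $\omega$ and those draws, $\hat\Delta^r_n$ is an average of $M$ independent variables with mean $\Delta^r_n$ and variance at most $\varepsilon^{-2}$. For $\eta=\max_{r\le I,\,n\le T}|\hat\Delta^r_n-\Delta^r_n|$, this yields
$$(\mathbb E\eta)^2\le\frac{I(T+1)}{M\varepsilon^2}=\varepsilon^2.$$

*Step 2: the aspiration dominates every offer.* We claim that $\Delta^r_n\le\eta$ for all $n$ and all $r\le I+1$. For $r=1$, this follows from $R^1_n\le1$.

For the induction step, let $A\in\mathcal F_n$ be the event that the agent has accepted by time $n$ in round $r$. By (6),
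$$\Delta^{r+1}_n\le\Delta^r_n+\varepsilon\,\mathbb P(E^r\mid\mathcal F_n).$$
On $A$ she cannot fail, so the last term vanishes and $\Delta^{r+1}_n\le\Delta^r_n\le\eta$. Outside $A$ she has declined the offer at time $n$, so $\hat\Delta^r_n<-\varepsilon$. Then $\Delta^{r+1}_n\le\Delta^r_n+\varepsilon\le\eta$. This proves the claim.

By (7) and Step 1,
$$0\le\mathbb ER^{I+1}_{\tau^i}\le\mathbb E\lambda^{I+1}+\varepsilon.\tag{8}$$

*Step 3: failures are rare.* We have $\mathbb E\lambda^{I+1}=1-\varepsilon\sum_r\mathbb P(E^r)$. Together with (8), this gives
$$\frac1I\sum_{r=1}^I\mathbb P(E^r)\le\frac{1+\varepsilon}{I\varepsilon}\le2\varepsilon.$$

*Step 4: the collected reward.* If the agent accepts, then $\Delta^r_{\sigma^r}\ge-\varepsilon-\eta$. If she fails, then $\Delta^r_{\sigma^r}\ge-1$. By (7) and $\lambda^r\ge\lambda^{I+1}$,
$$\mathbb ER^r_{\sigma^r}\ge\mathbb E\lambda^{I+1}-2\varepsilon-\mathbb P(E^r).$$
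Averaging over $r$, and using (8) and Step 3,
$$\frac1I\sum_{r=1}^I\mathbb ER^r_{\sigma^r}\ge\mathbb ER^{I+1}_{\tau^i}-5\varepsilon.\tag{9}$$

Now restore the index $i$. The increments of $H$ telescope to
$$H(s')-H(qs)=w\sum_{i,r}R^r_{i,\sigma^r_i}.$$
The array $\gamma s^*$ consists of $I$ copies of $we_{i,\tau^i}$ for each $i$. Adding them one at a time and using (4),
$$H(s'+\gamma s^*)-H(s')\le wI\sum_iR^{I+1}_{i,\tau^i}.$$
Multiply (9) by $wI=\gamma/N$ and sum over $i$. $\square$

**Proposition A.3.** The output $s$ of Algorithm 1 satisfies $\mathbb Ef(s)\le\mathbb Ef(s^*)+36L\varepsilon$ for every pure plan $s^*$. On any given scenario, it can be computed with $(NT/\varepsilon)^{O(KI)}$ operations and evaluations of $f$.

*Proof.* Let $s^k$ be the plan after $k$ cycles, and write $s'=s^k$ for some $k\ge1$. Concavity gives $H(s'+\gamma s^*)\ge qH(s'/q)+\gamma H(s^*)$. Using (5) and $0\le H(s')-H(qs')\le\gamma$,
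$$\begin{aligned}H(s'+\gamma s^*)-H(s')&\ge q\big[H(s'/q)-H(s')\big]+\gamma\big[H(s^*)-H(s')\big]\\&\ge H(s')-H(qs')+\gamma\big[H(s^*)-H(qs')\big]-\varepsilon\gamma-2\gamma^2.\end{aligned}$$
Set $x_k=\mathbb E[H(s^*)-H(qs^k)]$. Since $2\gamma\le\varepsilon$, Lemma A.2 now gives $x_{k-1}-x_k\ge\gamma x_k-7\gamma\varepsilon$. Equivalently,
$$x_k-7\varepsilon\le\frac{x_{k-1}-7\varepsilon}{1+\gamma}.$$
We have $x_0\le1$ and $(1+\gamma)^{-K}\le2^{-\gamma K}\le\varepsilon$, so $x_K\le8\varepsilon$. By (4) and (5),
$$\mathbb Eh(s^K)\ge\mathbb EH(qs^K)\ge\mathbb EH(s^*)-8\varepsilon\ge\mathbb Eh(s^*)-9\varepsilon.$$
On arrays of mass one, $f=f(0)+\frac52L-4Lh$. This proves the error bound.

For the running time, number the rounds of all cycles consecutively. Let $C_\ell$ be the cost of computing all decisions of the first $\ell$ rounds on a given scenario. Round $\ell+1$ needs those decisions on $\omega$ and on at most $N(T+1)M$ scenarios of the form $\omega\oplus_n\omega'$.

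It also needs the decisions already taken in the current round on $\omega\oplus_n\omega'$. These are $\mathcal F_n$-measurable, so they equal the ones already computed on $\omega$ and require no recursive call. Therefore
$$C_{\ell+1}\le\big(1+N(T+1)M\big)\big(C_\ell+\mathrm{poly}(N,T,1/\varepsilon)\big).$$
There are $KI$ rounds, which gives the bound. $\square$

*Proof of Theorem 3.2(i).* Let $s$ be any plan and define $\hat\tau$ by (3). The real and simulated agents have i.i.d. initial states and private noises. Thus the assembled scenario has the law of $\omega$ and is independent of $(\iota,U)$. It follows that
$$\mathcal L(Y_{\hat\tau}\mid\xi^0)=\mathbb E\Big[\sum_{i,n}s_{i,n}\delta_{Y^i_n}\,\Big|\,\xi^0\Big].$$
By (A1) and Jensen's inequality,
$$J(\hat\tau)\le\mathbb Ef(s).\tag{10}$$
Applied to pure plans, (10) gives $V\le V^N$ for every $N$. Applied to the output of Algorithm 1, together with Proposition A.3, it gives $J(\hat\tau)\le V^N+36L\varepsilon$.

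The agent runs the algorithm at most $T+1$ times, and $KI=O(\varepsilon^{-4}\log(1/\varepsilon))$. The batches contain $KIN(T+1)M$ scenarios and the recursion has depth $KI$. This gives the bounds on time, draws and memory. $\square$

## B Proof of Theorem 3.2(ii)

We use dual averaging (Nesterov, 2009), solving each subproblem with Algorithm 1. Rescale so that $L=1$. Let $\Lambda=\log(T+2)$, $K'=\lceil\Lambda/\varepsilon^2\rceil$, $\kappa=1/(N(T+1))$, and
$$\Psi(s)=\sum_{i,n}\int_0^{s_{i,n}}\log\Big(1+\frac{\min(y,1/N)}{\kappa}\Big)dy.$$
On plans, $0\le\Psi\le\Lambda$. Its Hessian there satisfies $\sum v_{i,n}^2/(s_{i,n}+\kappa)\ge\frac12\|v\|_1^2$, by the Cauchy–Schwarz inequality.

Given plans $s^j$ for $j<k$, let $g^j$ be a subgradient of $f$ at $s^j$ with $\|g^j\|_\infty\le1$. Define
$$f_k(s)=\Psi(s)+\varepsilon\sum_{j<k}\langle g^j,s\rangle,\qquad v_k=\inf_{\text{plans }s}\mathbb Ef_k(s).$$

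*The subproblem.* For $k\le K'$, the function $f_k$ is separable and convex. It therefore satisfies (A1)–(A3) with constant $L'=\Lambda+\varepsilon K'$.

Replace each agent by $B=\lceil2L'(T+1)/\varepsilon^2\rceil$ copies, and apply $f_k$ to arrays summed over copies. Given a plan $s$, let copy $b$ of agent $i$ stop when $N\sum_{t\le n}s_{i,t}$ first reaches $b/B$. This is a pure plan of the enlarged team, and its sum over copies is within $(T+1)/B$ of $s$ in $\ell^1$.

Apply Proposition A.3 to the enlarged team, with fresh batches and accuracy parameter $\varepsilon'=1/\lceil72L'/\varepsilon^2\rceil$. Summing the output over copies gives a plan $s^k$ with $\mathbb Ef_k(s^k)\le v_k+\varepsilon^2$.

*Convergence.* The midpoint of two plans is a plan. By strong convexity, every plan $s$ therefore satisfies
$$\mathbb Ef_k(s)\ge v_k-\varepsilon^2+\tfrac18\mathbb E\|s-s^k\|_1^2.$$
Add $\varepsilon\mathbb E\langle g^k,s\rangle$ and use $x^2/8-\varepsilon x\ge-2\varepsilon^2$. This gives
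$$v_{k+1}\ge v_k+\varepsilon\mathbb E\langle g^k,s^k\rangle-3\varepsilon^2.$$
We also have $v_1\ge0$, and $v_{K'+1}\le\Lambda+\varepsilon\sum_k\mathbb E\langle g^k,s^*\rangle$ for every plan $s^*$. Hence the average $\bar s$ of $s^1,\dots,s^{K'}$ satisfies
$$\mathbb Ef(\bar s)-\mathbb Ef(s^*)\le\frac1{K'}\sum_k\mathbb E\langle g^k,s^k-s^*\rangle\le\frac{\Lambda}{\varepsilon K'}+3\varepsilon\le4\varepsilon.$$
The error bound follows from (10).

Evaluating $f_k$ on a scenario requires computing $s^1,\dots,s^{k-1}$ on it. Each of the $K'$ iterations thus multiplies the running time by $(NBT/\varepsilon')^{\mathrm{poly}(1/\varepsilon')}$. Both $K'$ and $1/\varepsilon'$ are polynomial in $\Lambda$ and $1/\varepsilon$. $\square$

## C Proof of Theorem 4.1

Notation in this appendix is local. Section C.1 is a version of the protocols of Lund et al. (1992) and Shamir (1992). Section C.2 uses the circuit protocol of Goldwasser, Kalai and Rothblum (2015), with a small-space verifier in the spirit of Fortnow and Lund (1993).

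### C.1 A game for PSPACE

**Lemma C.1.** Fix a language in PSPACE. There is a constant $D$ such that, from an input, one can compute in polynomial time an integer $\ell$, a prime $p\ge100D\ell$, both polynomially bounded, and operations $\circ_1,\dots,\circ_\ell\in\{+,\times\}$. These admit functions $Q_j:\mathbb F_p^j\to\mathbb F_p$, $0\le j\le\ell$, with the following properties.

1. $Q_0=1$ if the input is accepted, and $Q_0=0$ otherwise.
2. For $j\ge1$, $Q_j$ has degree at most $D$ in its last argument, and $Q_{j-1}(r)=Q_j(r,0)\circ_jQ_j(r,1)$.
3. $Q_\ell$ is computed by a straight-line program with $O(1)$ registers, constructible in polynomial time. Each instruction reads at most one argument $r_j$.

*Proof.* Encode the configurations of a deterministic one-tape machine by $s$ bits. We can arrange that each bit of the successor depends on $O(1)$ bits and that each bit influences $O(1)$ bits. We can also arrange that acceptance means that $2^s$ steps lead from $x^\circ$ to a fixed configuration $y^\circ$.

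Let $A_k$ be the $0/1$ matrix of the $2^k$-th iterate of the successor map. For $k\ge1$, extend $A_k$ multilinearly. Extend $A_0$ as the product of the multilinear extensions of its $s$ local tests, so that it has bounded degree in each variable. Let $\mathrm{eq}(a;x)=\prod_i(a_ix_i+(1-a_i)(1-x_i))$.

Suppose the current function $Q_j$ has the form
$$\sum_{x,y\in\{0,1\}^s}W(x,y)A_k(x,y)=\sum_{x,y,z\in\{0,1\}^s}W(x,y)A_{k-1}(x,z)A_{k-1}(z,y),$$
where $W$ is multilinear, with coefficients depending on $r_1,\dots,r_j$. We start with $k=s$ and $W=\mathrm{eq}(x^\circ,y^\circ;x,y)$.

Replace the $3s$ summation variables, one at a time, by new arguments. These are steps of type $+$, and they lead to $W(a,b)A_{k-1}(a,c)A_{k-1}(c,b)$. If $k=1$, this is $Q_\ell$. Otherwise, take a step of type $\times$ with a new argument $t$, leading to
$$(1-t)W(a,b)A_{k-1}(a,c)+tA_{k-1}(c,b).$$
This has the original form, with $k-1$ in place of $k$ and
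$$W'(x,y)=(1-t)W(a,b)\,\mathrm{eq}(a,c;x,y)+t\,\mathrm{eq}(c,b;x,y).$$
Properties 1 and 2 follow. For property 3, keep the current value $W(a,b)$ in one register, and compute $\mathrm{eq}$ and $A_0$ as running products. $\square$

**The game.** Start with the claim $v_0=1$. At step $j$, the player names a polynomial $P_j$ of degree at most $D$ with $P_j(0)\circ_jP_j(1)=v_{j-1}$. Then a uniform $r_j\in\mathbb F_p$ is revealed, and $v_j=P_j(r_j)$. She wins if $v_\ell=Q_\ell(r)$.

If the input is accepted, she always wins by naming $Q_j(r_1,\dots,r_{j-1},\cdot)$. If $v_{j-1}\ne Q_{j-1}$, she must name a different polynomial, so $v_j\ne Q_j$ except with probability at most $D/p$. On a rejected input, she therefore wins with probability at most $1/100$.

### C.2 Pausing at constant accuracy

*Pauses implement choices.* Label every state with a time, and put the target on states labelled $T$. To offer a binary choice at time $n$, let the transition at time $n+1$ send the agents who moved and those who paused to different states labelled $n+2$. In all other cases, send a state whose label lags behind the current time to an absorbing state of target mass zero. An agent who pauses at any other moment can then never reach the target. So we may let agents enter messages bit by bit, and we discard those whose messages are illegal.

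Half of the population are *players*. They play the game, with the $r_j$ as common noise. They then verify $v_\ell=Q_\ell(r)$ as follows, using idiosyncratic noise for all further random draws.

*The circuit.* Each instruction of the program in Lemma C.1 is a map on a set of polynomial size. Composing these maps along a balanced tree gives a layered Boolean circuit of fan-in two, polynomial width $S\ge16$ and depth $O(\log^2S)$. Its inputs are the bits $\mathbf 1\{r_j=a\}$, and its outputs are the bits $\mathbf 1\{Q_\ell(r)=v\}$.

Let $\beta=\lceil\sqrt{\log S}\rceil$ and $k=\lceil\log S/\log\beta\rceil$. Let $\mathbb K$ be the smallest field of characteristic two whose size is at least $200\beta(2k+1)$ times the depth. Choose $\mathbb H\subset\mathbb K$ of size $\beta$, and index each layer by $\mathbb H^k$, padding with zeros. Let $U_i:\mathbb K^k\to\mathbb K$ interpolate layer $i$, with degree less than $\beta$ in each variable. Then
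$$U_i(z)=\sum_{x,y\in\mathbb H^k}B_i\big(z,x,y,U_{i-1}(x),U_{i-1}(y)\big)\qquad(z\in\mathbb K^k).$$
Here $B_i(z,x,y,\cdot,\cdot)$ is defined for $z,x,y\in\mathbb H^k$ as the multilinear polynomial of gate $z$ if $(x,y)$ are its inputs, and as zero otherwise. It is extended with degree less than $\beta$ in each coordinate of $z,x,y$.

*The verification.* A player holds a claim $(1-t)U_i(a)+tU_i(b)=c$. She starts at the top layer, with $t=0$, $c=1$, and $a=b$ equal to the output gate for $v_\ell$. The left side is a sum over $x,y\in\mathbb H^k$, with $B=(1-t)B_i(a,\cdot)+tB_i(b,\cdot)$ in place of $B_i(z,\cdot)$.

She removes the $2k$ summation variables one at a time. Each time, she names a polynomial of degree at most $2\beta$ whose sum over $\mathbb H$ is the claimed value. The variable is then set to a uniform element of $\mathbb K$, and the value of the polynomial there becomes the new claimed value.

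This produces random points $a',b'$. She next names an affine $P$ such that $B(a',b',P(0),P(1))$ is the claimed value. A uniform $t'$ is drawn, and the new claim is
$$(1-t')U_{i-1}(a')+t'U_{i-1}(b')=P(t').$$

As in the game, a true claim can be kept true. A false claim becomes true with probability at most $2\beta/|\mathbb K|$ per step, hence at most $1/100$ in total. The state holds $O(k+\beta)$ elements of $\mathbb K$, which is $O(\log S)$ bits. So the transition matrices can be listed in polynomial time.

At layer $0$, draw a uniform $\mathbb F_2$-linear map $\theta:\mathbb K\to\mathbb F_2$. Let $\mathcal Z$ be the set of tuples $z=(t,a,b,\theta)$, and put
$$\Lambda_z(r)=\theta\big((1-t)U_0(a)+tU_0(b)\big).$$
The player ends in the state $(z,\theta(c))$. If her claim is true, then $\theta(c)=\Lambda_z(r)$. If it is false, this equality has probability $1/2$.

*The target.* Since $U_0$ is linear in the input bits, $\Lambda_z(r)=\sum_j\varphi_z(j,r_j)$ for explicit $\varphi_z(j,\cdot)$ with values in $\mathbb F_2$. The other half of the population start with a uniform $z\in\mathcal Z$ and the bit $1$. They add $\varphi_z(j,r_j)$ when $r_j$ is revealed, and so end at $(z,1+\Lambda_z(r))$. Let $\rho$ be uniform on $\mathcal Z\times\mathbb F_2$.

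If the input is accepted, truthful players end at $(z,\Lambda_z(r))$, with $z$ uniform given $r$. The terminal distribution is then exactly $\rho$.

If it is rejected, consider the set $\{(z,\Lambda_z(r)):z\in\mathcal Z\}$, which has target mass $1/2$. Only players can reach it, and each does so with probability at most $0.02+0.98/2=0.51$. The expected total variation distance is therefore at least $\frac12(1-0.51)>\frac15$. This proves (a). $\square$

### C.3 Stopping at inverse-polynomial accuracy

*A layered graph.* Represent step $j$ of the game by two layers of edges. Unlabelled edges lead from each claim $v_{j-1}$ to each legal $P_j$. For every $a\in\mathbb F_p$, an edge labelled $(j,a)$ leads from $P_j$ to the claim $P_j(a)$.

Further layers run the program for $Q_\ell$. Their vertices hold $v_\ell$ and the registers. An instruction that reads $r_j$ gives each vertex one edge labelled $(j,a)$ for every $a$. Any other instruction gives it one unlabelled edge. A final vertex is *accepting* if the output equals $v_\ell$.

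An edge labelled $(j,a)$ is *closed* if $r_j\ne a$. A path from the source to an accepting vertex with no closed edge is a winning play. The number $E$ of edges is polynomial.

*A linear system.* Take variables in $[0,1]$: $y_e,\bar y_e$ for each edge, $z_e$ for each labelled edge, and $o_j$ for each $j$. Impose
$$\begin{aligned}&y_e+\bar y_e=1,\qquad o_j=1,\\&y_e+z_e+\mathbf 1\{r_j\ne a\}\,o_j=1&&\text{for $e$ labelled }(j,a),\\&\sum_{e\text{ out of }u}y_e+\sum_{e\text{ into }u}\bar y_e=\mathrm{indeg}(u)+\mathbf 1\{u\text{ is the source}\}&&\text{for non-accepting }u.\end{aligned}$$
List the variables as $x_0,\dots,x_{T-1}$, layer by layer, placing $o_j$ between the two layers of step $j$. If $o_j$ is $x_n$, let the common noise $\xi^0_{n+1}$ be $r_j$. The common noise is constant at other times.

Write the system as $Ax=b$. The matrix $A$ is nonnegative and its column $n$ depends only on $\xi^0_{n+1}$. The column sum $c_n\ge1$ is deterministic, because the number of edges labelled $(j,a)$ does not depend on $a$. Setting all variables to one shows that $C:=\sum_nc_n\ge\|b\|_1$.

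*The instance.* The states are the positions $0,\dots,T-1$ of a queue, and one absorbing state for each equation. Position $n$ starts with mass $c_n/C$, and the queue advances one position per step. An agent at position $0$ at time $n$ who does not stop jumps to equation $u$ with probability $A_{un}/c_n$. The target puts mass $b_u/C$ on equation $u$ and the remainder on position $0$.

A stopping rule defines $x_n=\mathbb P(\tau>n\mid X_0=n,\xi^0)$, which depends only on $\xi^0_1,\dots,\xi^0_n$. The terminal mass on equation $u$ is $(Ax)_u/C$. Conversely, every such adapted $x$ arises from a rule that, before time $T$, stops only at position $0$.

If the input is accepted, let $y$ indicate the truthful path. It extends to an adapted solution of $Ax=b$, so the value is $0$.

Now suppose the input is rejected, and take any rule. Let $\mathrm{out}(u)$ and $\mathrm{in}(u)$ be the sums of $y_e$ over the edges leaving and entering $u$, adding $1$ to $\mathrm{in}(u)$ at the source. Consider a walker who, at a non-accepting vertex $u$, takes edge $e$ with probability $y_e/\max(\mathrm{in}(u),\mathrm{out}(u))$ and otherwise quits. Here $0/0=0$.

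Given $r$, induction over the layers shows that she reaches $u$ with probability at most $\mathrm{in}(u)$ and uses $e$ with probability at most $y_e$. So she quits or uses a closed edge with probability at most
$$\sum_{u\text{ non-accepting}}\big(\mathrm{in}(u)-\mathrm{out}(u)\big)_++\sum_{e\text{ closed}}y_e\le E\,\|Ax-b\|_1.$$
To see the last inequality, bound each term of the first sum by the absolute residuals of the equation for $u$ and of the equations $y_e+\bar y_e=1$ for its incoming edges. Bound each term of the second sum by those of the equation containing $z_e$ and of $o_j=1$.

Her choice of $P_j$ depends only on $r_1,\dots,r_{j-1}$ and her own randomness. By Section C.1, she quits or uses a closed edge with probability at least $0.99$. The cost of the rule is therefore at least
$$\frac{\mathbb E\|Ax-b\|_1}{2C}\ge\frac{0.99}{2CE}\ge\frac1{3CE}.$$
Since $3CE$ is polynomially bounded, this proves (b). $\square$
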